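# Local Asymptotic Normality and Efficient Estimation for Nonsynchronously Observed Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the efficiency bound for a multidimensional, locally $\beta$-stable Lévy process whose coordinates are observed at different times, with mesh $h_n$ up to time $T_n=nh_n$. The model is locally asymptotically normal with three rates: $\sqrt n\,h_n^{1-1/\beta}$ for the drift, $\sqrt n$ for the scale of each independent factor of the noise, and $\sqrt{T_n}\,h_n^{-1/\beta}$ for the directions of the factors. All three exceed the rate $\sqrt{T_n}$ known for Gaussian quasi-likelihood estimation. Bayes estimators attain the bound, even when the likelihood is computed on blocks that grow arbitrarily slowly. The sampling scheme needs only ergodicity and moment conditions. We also show that nonsynchronicity can slow the optimal rate when the factors have different indices.

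## 1 Introduction

Consider the $d$-dimensional process
$$dX_t=A(\alpha)\,dt+C(\gamma)\,dJ_t,\qquad X_0=0,$$
driven by a pure-jump Lévy process $J$. The parameter $\theta=(\alpha,\gamma)$ ranges over a product $\Theta=\Theta_\alpha\times\Theta_\gamma$ of bounded convex domains, and $\theta_0$ is its true value. Each coordinate of $X$ has its own observation times. We ask how accurately $\theta$ can be estimated.

For diffusions this question is well understood. Following the covariance estimator of Hayashi and Yoshida [6], Ogihara and Yoshida [16] developed quasi-likelihood inference, and Ogihara [13, 14] proved local asymptotic (mixed) normality and efficiency. For one-dimensional Lévy processes on a regular grid, information bounds and local asymptotic normality (LAN) were obtained by Aït-Sahalia and Jacod [1], Kawai and Masuda [9], Ivanenko, Kulik and Masuda [8], and Brouste and Masuda [4]. The closest work is that of Ogihara and Uehara [15]. They treat the above model for $d=2$ and prove asymptotic normality of a Gaussian quasi-likelihood estimator at the rate $\sqrt{T_n}$. As they point out, this does not imply efficiency. We know of no efficiency bound for nonsynchronously observed pure-jump processes.

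In this paper we prove LAN and construct efficient estimators in every dimension. The results cover the simulation model of [15], whose optimal rates turn out to be $\sqrt n$ and $\sqrt{n/h_n}$. Poisson sampling is allowed when $\beta>1$, and when $\beta>2/3$ if there is a single factor. The condition $nh_n^2\to0$ is not needed. As in [8], the law of $J$ is known and locally stable, which the estimator of [15] does not require.

The difficulty is that overlapping intervals link the whole sample, and no Gaussian approximation of the likelihood is available. We place the data between two experiments with independent blocks. The larger one adds synchronous observations at the ends of the blocks, and the smaller one deletes the increments crossing those ends. The main step shows that the two carry the same information per unit time as the blocks grow. Part of this information comes from rare large jumps and requires a separate analysis.

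Several ingredients have precedents. Passing LAN from richer to poorer data goes back to Le Cam and Yang [11], and Bickel and Ritov [3] used it for hidden Markov models. Lemma 5.5 is a conditional zero–one law of the kind studied by van Handel [20], and its proof uses local minorization as in [5, 10]. Fast rates for mixing coefficients are known in heavy-tailed source separation [18] and in jump regressions [12]. The analysis of Bayes estimators follows Ibragimov and Has'minskii [7].

Section 2 states the theorems, and Section 3 gives sufficient conditions for the assumptions. Section 4 contains examples, and Section 5 the proofs.

## 2 Main results

Let $h_n\to0$ and $T_n=nh_n\to\infty$. Let $\Pi=(\Pi^1,\dots,\Pi^d)$ be locally finite random subsets of $[0,\infty)$, independent of $J$, whose law does not depend on $\theta$. The $l$th coordinate of $X$ is observed at the times $h_nt$, $t\in\Pi^l\cap[0,n]$. The data are these times and the increments between consecutive ones.

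We also allow blocking as in [15, Section 4]. Fix integers $1\le b_n=o(n)$, and delete each increment whose interval has some $kT_n/b_n$ in its interior. Let $\mathcal L_n(\theta)$ be the likelihood of the remaining increments given $\Pi$. It is a product of $b_n$ terms, and $b_n=1$ gives the exact likelihood.

Split the coordinates into groups, $\mathbb R^d=H_1\oplus\dots\oplus H_r$, so that the corresponding parts $J^{(1)},\dots,J^{(r)}$ of $J$ are independent. We call these parts *factors* and denote their Lévy measures by $\nu_k$. For a matrix $M$, let $M^{\rm o}$ be $M$ with its $r$ diagonal blocks set to zero. Let $p_{k,t}$ be the density of $t^{-1/\beta}J^{(k)}_t$.

**Assumption (A1).** There are $\beta\in(0,2)$ and independent strictly $\beta$-stable Lévy processes $Z^{(k)}$, with densities $p_{k,0}$ at time one, such that the following holds. For small $t\ge0$, $p_{k,t}$ is positive and $C^1$. Moreover, $(1+|x|)\nabla\sqrt{p_{k,0}}\in L^2$, and
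$$\|\sqrt{p_{k,t}}-\sqrt{p_{k,0}}\|_{L^2}+\|(1+|x|)\nabla(\sqrt{p_{k,t}}-\sqrt{p_{k,0}})\|_{L^2}\to0\qquad(t\downarrow0).$$
If $r\ge2$, each $\nu_k$ is absolutely continuous on $H_k$ and $\int|z|^2\nu_k(dz)<\infty$.

Put $q_\beta=(2/\beta-2)\vee0$ if $r=1$, and $q_\beta=2/\beta-1$ if $r\ge2$. An *observation interval* is a connected component of some $\mathbb R\setminus\Pi^l$.

**Assumption (A2).** From a finite random time on, $\Pi$ coincides with a family $\bar\Pi$ of nonempty subsets of $\mathbb R$ that is stationary and ergodic under every nonzero integer shift. The variables $\#(\bar\Pi^l\cap[0,1])$ have all moments. For some $q>q_\beta$, the observation intervals of $\bar\Pi$ satisfy $E\sum_{I\subset[0,2]}|I|^{-q}<\infty$.

**Assumption (A3).** We have $\gamma=(\sigma,\rho)$ and $C(\gamma)=R(\rho)\Sigma(\sigma)$, where $\Sigma$ is block diagonal. On $\bar\Theta$, the maps $A,R,\Sigma$ are $C^1$ and $C$ is invertible.

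Thus $\sigma$ acts within the factors and $\rho$ mixes them. Either may be absent. The model in which all of $C$ is unknown has this form locally.

Write $C_0=C(\gamma_0)$. For $v=(v_\alpha,v_\sigma,v_\rho)$, define, with derivatives at $\theta_0$,
$$a_v=C_0^{-1}\partial_\alpha A[v_\alpha],\qquad D_v=C_0^{-1}\partial_\sigma C[v_\sigma],\qquad B_v=(C_0^{-1}\partial_\rho C[v_\rho])^{\rm o}.$$
Throughout, $D$ is block diagonal and $B=B^{\rm o}$. Let $Z=(Z^{(k)})_k$, and let $-\psi_t$ be the logarithmic gradient of the density of $Z_t$. The infinitesimal affine symmetries of $Z_1$ form the space
$$\mathcal N=\{(a,D):\langle a+Dx,\psi_1(x)\rangle=\operatorname{tr}D\text{ for all }x\}.$$
For one-dimensional factors $\mathcal N=\{0\}$, because $((a+Dx)p)'=0$ has no probability density as a solution unless $a=D=0$.

**Assumption (A4).**

1. $|A(\alpha)-A(\alpha_0)|\ge c_0|\alpha-\alpha_0|$ for some $c_0>0$.
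2. If $\gamma\in\bar\Theta_\gamma$ and a translate of $C(\gamma)Z_1$ has the law of $C_0Z_1$, then $\gamma=\gamma_0$.
3. $B_v=0$ implies $v_\rho=0$, and $(a,D_v)\in\mathcal N$ for some $a$ implies $v_\sigma=0$.

The information is defined in the model where $C_0Z$, extended to $t\in\mathbb R$, is observed along $\bar\Pi$. Let $i_L(a,D)$ be the Fisher information at $\epsilon=0$ of the increments of $C_0(\epsilon at+Z_t+\epsilon DZ_t)$ observed within $[0,L]$, averaged over $\bar\Pi$. Set
$$\mathcal I_1(a,D)=\lim_{L\to\infty}i_L(a,D)/L.$$

Next, let $\mathcal A_k$ be the set of coordinates that do not vanish identically on $C_0H_k$. Let $K_k(t)$ be the component of $\mathbb R\setminus\bigcup_{l\in\mathcal A_k}\bar\Pi^l$ containing $t$, and let $(t',t'')$ be the component of $\mathbb R\setminus\bigcup_l\bar\Pi^l$ containing $t$. Let $\mathcal Y_k(t)$ be generated by the finite linear combinations of observed increments in which the increment of $Z^{(k)}$ over $K_k(t)$ cancels. Put
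$$\Psi_k(t)=E[\psi_{t''-t'}(Z_{t''}-Z_{t'})\mid\bar\Pi,\mathcal Y_k(t)],$$
and let $\bar\Psi_k(t)$ be the time average of $\Psi_k$ over $K_k(t)$. Define
$$\mathcal I_2(B)=\sum_{k=1}^rE\int_0^1\!\!\int\langle Bz,\bar\Psi_k(t)\rangle^2\nu_k(dz)\,dt,\qquad v^\top\Gamma v=\mathcal I_1(a_v,D_v)+\mathcal I_2(B_v).$$
Finally, let $\varphi_n$ be the diagonal matrix with
$$\varphi_n^{-1}(\alpha,\sigma,\rho)=\big(\sqrt n\,h_n^{1-1/\beta}\alpha,\ \sqrt n\,\sigma,\ \sqrt{T_n}\,h_n^{-1/\beta}\rho\big).$$

**Theorem 2.1.** *Assume (A1)–(A3). Then $\mathcal I_1$ and $\mathcal I_2$ are finite quadratic forms, the null space of $\mathcal I_1$ is $\mathcal N$, and $\mathcal I_2$ is positive definite. There are statistics $\Delta_n$ such that, under $\theta_0$ and for every $v$,*
$$\log\frac{\mathcal L_n(\theta_0+\varphi_nv)}{\mathcal L_n(\theta_0)}=v^\top\Delta_n-\frac12v^\top\Gamma v+o_p(1),\qquad\Delta_n\overset d\to N(0,\Gamma).$$
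*Under (A4), $\Gamma$ is positive definite.*

Let $\hat\theta_n$ be the posterior mean for $\mathcal L_n$ and a prior density that is continuous and positive on $\bar\Theta$.

**Theorem 2.2.** *Assume (A1)–(A4), and that $T_n\ge n^\delta$ eventually for some $\delta>0$. Then*
$$\varphi_n^{-1}(\hat\theta_n-\theta_0)=\Gamma^{-1}\Delta_n+o_p(1)\overset d\to N(0,\Gamma^{-1}).$$
*The estimator is regular and attains the Hájek–Le Cam local asymptotic minimax bound for bounded continuous bowl-shaped losses.*

Neither the rates nor the null space depend on the sampling scheme. Since $\Gamma$ does not depend on $b_n$, blocking costs no efficiency, however slowly $n/b_n$ diverges.

The form $\mathcal I_2$ has a simple meaning. A large jump $z$ of factor $k$ shifts the other factors by a multiple of $Bz$. This shift must be detected from those combinations of the data that the jump itself leaves unchanged. For synchronous sampling, $\mathcal I_2$ is proportional to the mean of $\sum_I|I|^{1-2/\beta}$ per unit time, which explains $q_\beta$.

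## 3 Sufficient conditions for the assumptions

**Proposition 3.1.** *Suppose each factor has the form $W_{S_t}+bS_t$. Here $W$ is a standard Wiener process in $H_k$, and $S$ is an independent subordinator whose Laplace exponent satisfies $\Phi(\lambda)/\lambda^{\beta/2}\to c_k\in(0,\infty)$ as $\lambda\to\infty$. Assume $ES_1^2<\infty$ if $b\ne0$, and $ES_1<\infty$ if $r\ge2$. Then (A1) holds.*

This includes normal inverse Gaussian (NIG) factors, for which $\beta=1$, and normal tempered stable factors of any index. For $r=1$ it includes isotropic stable processes.

**Proposition 3.2.** *Let the $\Pi^l$ be independent renewal processes. Suppose their interarrival laws have absolutely continuous components and finite moments of orders $1$ and $-q$, for some $q>q_\beta$. Then (A2) holds on an extension of the probability space.*

In particular, Assumption (R) of [15] implies (A2). Poisson sampling is covered whenever $q_\beta<1$.

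## 4 Examples

**The simulation model of [15].** Here $A(\alpha)=\alpha$, the two coordinates of $J$ are independent symmetric NIG processes with the same law, and the interarrival times are gamma with shape $4.5$. The scale matrix is
$$C=\begin{pmatrix}\gamma_1&\gamma_3\\\gamma_3&\gamma_2\end{pmatrix},\qquad\gamma\in(0.7,3)^2\times(-0.5,0).$$
Take $\sigma=1/\gamma_1$ and $\rho=(\gamma_2/\gamma_1,\gamma_3/\gamma_1)$. This projective change of variables preserves convexity and gives (A3).

The law of $CZ_1$, even up to translation, determines the columns of $C$ up to order and sign. Since $\gamma_1,\gamma_2>|\gamma_3|$, it determines $C$. Also, $\partial_\rho R[v_\rho]=R\operatorname{diag}(x,y)$ forces $x=0$, and then $y=0$ because $\gamma_3\ne0$. Hence (A1)–(A4) hold.

The optimal rate is therefore $\sqrt n$ for $(\alpha,\gamma_1)$ and $\sqrt{n/h_n}$ for the two ratios. For the largest design in [15], the values of $\sqrt{T_n}$, $\sqrt n$ and $\sqrt{n/h_n}$ are about $14$, $224$ and $3536$.

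**Unequal indices.** With different indices, nonsynchronicity can change the rate. Let $X=(J^{(1)}+\sigma J^{(2)},J^{(1)})$ with $\sigma>0$. The factors are one-dimensional and as in Proposition 3.1, with $b=0$ and indices $\beta_1>\beta_2$. On a synchronous regular grid, Theorem 2.2 applied to the difference of the coordinates gives the rate $\sqrt n$.

**Proposition 4.1.** *If $\Pi^1=\mathbb Z_+$ and $\Pi^2=\mathbb Z_++1/2$, the Fisher information for $\sigma$ is $O(nh_n^{e_0})$, locally uniformly in $\sigma$, where*
$$e_0=\frac{2(\beta_1-\beta_2)}{\beta_1(2+\beta_2)}>0.$$

## 5 Proofs

### 5.1 Preparation

**Rescaling.** Let $h$ be small and $\kappa=h^{1/2-1/\beta}$. We condition on $\Pi$. Under $P_h$, the symbol $Z_t$ denotes $h^{-1/\beta}J_{ht}$, and under $P_0$ it denotes the stable process. We write $E_h$ and $\|\cdot\|_h$ for the expectation and the $L^2$ norm, while $E$ also averages over the design. The Hellinger distance is $d_H=\|\sqrt p-\sqrt{p'}\|_{L^2}$.

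After rescaling and subtracting the drift at $\theta_0$, we observe $C_0(\mu t+Z_t+MZ_t)$, where
$$\mu=h^{1-1/\beta}C_0^{-1}(A(\alpha)-A(\alpha_0)),\qquad M=C_0^{-1}C(\gamma)-\mathrm{Id}.$$
We use the coordinates
$$(\mu,M)=\epsilon(a,D+\kappa^{-1}B),\qquad u=(a,D,B).\tag{5.1}$$
Note that $M^{\rm o}=\Sigma(\sigma_0)^{-1}(R(\rho_0)^{-1}R(\rho))^{\rm o}\Sigma(\sigma)$. Hence $\theta_0+\varphi_nv$ corresponds to $\epsilon=n^{-1/2}$ and $u\to u_v=(a_v,D_v,B_v)$. Put
$$|\theta|_h^2=h^{2-2/\beta}|\alpha|^2+|\sigma|^2+\kappa^2|\rho|^2,$$
so that $n|\varphi_nv|_{h_n}^2=|v|^2$.

**Blocks.** For $j\in\mathbb Z$, let $s_j$ be the midpoint of the leftmost longest component of $(j,j+1)\setminus\bigcup_l\Pi^l$. We use the following terms.

- *Cells* are the intervals into which the points of $\Pi$ and the $s_j$ divide $\mathbb R$.
- $Y^-_{i,j}$ is the vector of observed increments over the observation intervals contained in the *block* $(s_i,s_j)$.
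- $Y^+_{i,j}$ is the corresponding vector when all coordinates are also observed at $s_i$ and $s_j$.
- $W_j=(s_j,s_{j+1})$ and $\xi_j=Y^+_{j,j+1}$.

The $\xi_j$ are independent and determine all the other data. Let $n_j=1+\sum_l\#(\Pi^l\cap[j,j+2])$ and
$$w_j=n_j^{p_0}\Big(1+\sum_{I\subset W_j}|I|^{-q_\beta}\Big),$$
where $p_0$ is a large constant. By Hölder's inequality, $Ew_0<\infty$ for $\bar\Pi$.

**Scores.** For a cell $c$, let $Z_c$ be the increment over $c$, let $J_c=h^{1/\beta}Z_c$, and let $-\psi_c$ be the logarithmic gradient of the $P_h$-density of $Z_c$, evaluated at $Z_c$. Set
$$\ell_c(u)=\langle|c|a+DZ_c+h^{-1/2}BJ_c,\psi_c\rangle-\operatorname{tr}D.$$
Let $\ell(u)$ be the sum over the cells of the block under consideration. Statements involving $B$, $J_c$ or $\nu_k$ are needed only when $r\ge2$.

By (A1), uniformly over intervals $c$ of bounded length,
$$\|\psi_c\|_h\lesssim|c|^{-1/\beta},\qquad\big\||Z_c^{(k)}||\psi_c^{(k)}|\big\|_h\lesssim1,\qquad\|J_c\|_h^2\lesssim h|c|.\tag{5.2}$$
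The law of finitely many cell increments converges in total variation as $h\to0$.

For a Lévy process $U$ with Lévy measure $\nu$, and a bounded continuous $f$ vanishing near zero, we have [17, Corollary 8.9]
$$h^{-1}Ef(U_h)\to\int f\,d\nu.\tag{5.3}$$
This applies to $(J_c^{(k)})_{c,k}$, whose Lévy measure puts $|c|\nu_k$ on each coordinate subspace.

Let $f_h$ be $\psi_c$ or $\ell_c(a,D,0)$, let $f$ be bounded, and let $\chi\in C_c(H_k\setminus\{0\};H_k)$. Then (A1), (5.3) and the formula for the second moment of $J$ give
$$\|f_h-f\|_h\to\|f_0-f\|_0,\qquad h^{-1}\|J_c^{(k)}-\chi(J_c^{(k)})\|_h^2\to|c|\int|z-\chi(z)|^2\nu_k(dz).\tag{5.4}$$

The next lemma is proved in the appendix.

**Lemma 5.1.** *Fix a block and a function $Y$ of its cell increments. Let $\Lambda^Y$ be the likelihood ratio of $Y$ for the perturbation (5.1), and let $\ell^Y=E_h[\ell(u)\mid Y]$. Suppose that $u$ is bounded, that $h$ is fixed or tends to zero, and that $\lambda:=\epsilon(1+|B|h^{-1/2})\to0$. Then, for every $\eta>0$,*
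$$\|\sqrt{\Lambda^Y}-1-\epsilon\ell^Y/2\|_h=o(\epsilon),\qquad E_h[(\ell^Y)^2;\epsilon|\ell^Y|>\eta]\to0.$$
*The case $h=0$, $B=0$, $\lambda=\epsilon$ is included.*

Cells can be very short even when observation intervals are not. The next bound does not depend on the short cells.

**Lemma 5.2.** *Uniformly in the design, in small $h$ and in $\theta,\theta'\in\Theta$,*
$$\|E_h[\ell(u)\mid\xi_j]\|_h^2\lesssim w_j|u|^2,\qquad d_H^2(\xi_j;\theta,\theta')\lesssim w_j|\theta-\theta'|_h^2.$$
*Moreover, if $\omega(t)=\|E_0[\psi_c\mid\xi_j]\|_0$ for $t\in c\subset W_j$, then $\int_{W_j}\omega^2dt\lesssim w_j$.*

*Proof.* Fix $c\subset W_j$ and a coordinate $l$. Let $I$ be the component of $W_j\setminus\Pi^l$ containing $c$, and let $c_l$ be a longest cell in $I$. Then $|c_l|\ge|I|/n_j$. By the choice of the $s_j$, either $I$ is an observation interval or $|I|\ge1/(2n_j)$.

Let $f_l$ be the $l$th column of $C_0^{-1}$. Moving $Z_c$ along $f_l$ and $Z_{c_l}$ along $-f_l$ leaves $\xi_j$ unchanged. Let $\partial$ be the derivative in this direction. For an integrable affine function $F$ of $Z_c$, integration by parts gives
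$$E_h[F\langle f_l,\psi_c\rangle\mid\xi_j]=E_h[F\langle f_l,\psi_{c_l}\rangle\mid\xi_j]+\partial F.\tag{5.5}$$
Expand $x=|c|a+h^{-1/2}BJ_c$ as $\sum_l[C_0x]_lf_l$, and take $F=[C_0x]_l$. By (5.2) and independence, the norm of (5.5) is at most a constant times
$$|a||c||c_l|^{-1/\beta}+|B|(1+|c|^{1/2}|c_l|^{-1/\beta})\lesssim|u|(1+n_j^{1/\beta}|I|^{-q_\beta/2}).$$
The terms containing $D$ have norm $O(|D|)$. Summing over $l$ and the at most $n_j$ cells proves the first bound.

This bound holds uniformly with any point of $\bar\Theta$ in place of $\theta_0$. A velocity $\dot\theta$ corresponds to $|u|\lesssim|\dot\theta|_h$, because $C^{-1}\partial_\sigma C$ is block diagonal. Lemma 5.1 for fixed $h$, integrated along a segment, gives the second bound.

Finally, (5.5) with $F=1$ gives $\omega\lesssim\sum_l|c_l|^{-1/\beta}$ on $c$. This proves the last bound. ∎

### 5.2 Information in a fixed block

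Fix the block $(s_0,s_L)$, and let $Y$ be one of $Y^\pm=Y^\pm_{0,L}$. Then $Y=\sum_cG_cZ_c$. The entry of $G_cx$ belonging to an interval $I$ of coordinate $l$ is $[C_0x]_l1_{\{c\subset I\}}$.

A *$k$-cell* $K$ is a component of $(s_0,s_L)\setminus\bigcup_{l\in\mathcal A_k}\Pi^l$, labelled by $k$. Let $Z_K$ be the increment of $Z^{(k)}$ over $K$, and put
$$J_K=h^{1/\beta}Z_K,\qquad\bar\psi_K=\sum_{c\subset K}\frac{|c|}{|K|}\psi_c.$$
All $G_c$ with $c\subset K$ have the same restriction $G_K$ to $H_k$, so $Y=\sum_KG_KZ_K$. Let $V_K$ be the range of $G_K$, and let $\pi_K$ be the projection onto $V_K^\perp$.

Call $K$ *interior* if the block contains every observation interval that meets an observation interval meeting $K$. Define
$$\mathcal J_L^\pm(u)=\|E_0[\ell(a,D,0)\mid Y^\pm]\|_0^2+\sum_K|K|\int\|E_0[\langle Bz,\bar\psi_K\rangle\mid\pi_KY^\pm]\|_0^2\,\nu_k(dz).$$
For the minus sign, the sum is restricted to interior $K$.

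Large jumps can be recognized from $Y$, as follows. Let $H_k^*=\{z\in H_k:[C_0z]_l\ne0\text{ for all }l\in\mathcal A_k\}$, an open set of full $\nu_k$-measure. Suppose $z\in H_k^*$ and $G_Kz=G_{K'}z'$. For $Y^+$, adding the entries of each coordinate gives $z=z'$, and comparing supports then gives $K=K'$. The same holds for $Y^-$ if $K$ is interior, because the equality then forces all omitted entries of both vectors to vanish.

Thus each $\chi\in C_c^1(H_k^*)$ has a compactly supported Lipschitz extension $\tilde\chi$ with $\tilde\chi(G_Kz)=\chi(z)$ that vanishes near zero and on every other $V_{K'}$. By (5.3),
$$E_h|\tilde\chi(h^{1/\beta}Y)-\chi(J_K)|+E_h\Big|\chi(J_K)-\sum_{c\subset K}\chi(J_c^{(k)})\Big|=o(h).\tag{5.6}$$

**Lemma 5.3.** *As $h\to0$,*
$$\|E_h[\ell(u)\mid Y^+]\|_h^2\to\mathcal J_L^+(u),\qquad\liminf\|E_h[\ell(u)\mid Y^-]\|_h^2\ge\mathcal J_L^-(u).$$

*Proof.* *Step 1: reduction.* An integrable Lévy process satisfies $E_h[J_c^{(k)}\mid J_K]=|c|J_K/|K|$ for $c\subset K$. Since $B$ has zero diagonal blocks, we may replace $\ell(u)$ by
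$$\tilde\ell=\ell(a,D,0)+h^{-1/2}\sum_K\langle BJ_K,\bar\psi_K\rangle.$$
Let $O_K$ consist of all $Z_c^{(k')}$ except those with $k'=k$ and $c\subset K$. It is independent of $J_K$, and it determines $\pi_KY$ and $\langle Bz,\bar\psi_K\rangle$ for $z\in H_k$.

Consider the Hilbert space of families $e=(f,(f_K(z,O_K))_K)$, where $f$ is a function of the cell increments, with
$$\|e\|^2=\|f\|_0^2+\sum_K|K|\int\|f_K(z,\cdot)\|_0^2\,\nu_k(dz).$$
Call $e$ *elementary* if $f$ is bounded and each $f_K$ is a finite sum of terms $\chi(z)g(O_K)$, with $\chi\in C_c^1(H_k^*)$ and $g$ bounded. For such $e$, put
$$e_h=f+h^{-1/2}\sum_Kf_K(J_K,O_K).$$
Each $\chi(J_K)$ is nonzero with probability $O(h)$, and different $J_K$ are independent. Hence (5.3) gives
$$E_h[e_he'_h]\to\langle e,e'\rangle.\tag{5.7}$$

Let $\mathsf P^\pm$ be the orthogonal projection that conditions $f$ on $Y^\pm$ and $f_K$ on $(z,\pi_KY^\pm)$ under $P_0$. For noninterior $K$, let $\mathsf P^-$ set $f_K$ to zero. These projections preserve elementary families.

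For $e^*=(\ell(a,D,0),(\langle Bz,\bar\psi_K\rangle)_K)$ we have $\mathcal J_L^\pm=\|\mathsf P^\pm e^*\|^2$. By (5.4), an elementary $e$ can make both $\|e-e^*\|$ and $\limsup\|e_h-\tilde\ell\|_h$ arbitrarily small. It therefore suffices to treat $e_h$.

*Step 2: lower bounds.* By (5.6), $(\mathsf P^\pm e)_h$ is within $o(1)$ of a function of $Y^\pm$ in $L^2(P_h)$. The Cauchy–Schwarz inequality and (5.7) give
$$\liminf\|E_h[e_h\mid Y^\pm]\|_h\ge\|\mathsf P^\pm e\|.$$

*Step 3: upper bound.* It remains to show that $E_h[(e-\mathsf P^+e)_h\mid Y^+]\to0$ in $L^2$. For the first component this follows from convergence in total variation. The other terms have the form $h^{-1/2}\chi(J_K)g(O_K)$ with $E_0[g\mid\pi_KY^+]=0$. They are bounded by $O(h^{-1/2})$, so it suffices to prove
$$\sup_{|\phi|\le1}h^{-1}|E_h[\chi(J_K)g\,\phi(Y^+)]|\to0.\tag{5.8}$$

Let $p$ be the density of $Z_K$, and let $m_h(x)=h^{-1}\chi(h^{1/\beta}x)p(x)$. On the support of $m_h$ we have $|x|\gtrsim h^{-1/\beta}$. By (5.2) and the Cauchy–Schwarz inequality,
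$$\|m_h\|_{L^1}\lesssim1,\qquad\|\nabla m_h\|_{L^1}\lesssim h^{1/\beta}+h^{-1}h^{1/\beta}h^{1/2}\to0.$$
Write $Y^+=\pi_KY^++G_K(Z_K+\eta)$, where $\eta$ is a tight function of $O_K$. The normalized expectation in (5.8) equals
$$E_h\Big[g\int\phi(\pi_KY^++G_Kx)\,m_h(x-\eta)\,dx\Big].$$
Replacing $m_h(x-\eta)$ by $m_h(x)$, and then $E_h$ by $E_0$, changes this by $o(1)$ uniformly in $\phi$. The resulting expression is zero. ∎

Call the block *regular* if it has an interior $k$-cell for every $k$.

**Lemma 5.4.** *In a regular block, the law of $Y^-$ determines the law of the observed Lévy process. Moreover, $\mathcal J_L^-(u)=0$ if and only if $(a,D)\in\mathcal N$ and $B=0$.*

*Proof.* Choose observation intervals $I^1,\dots,I^d$ in the block, one for each coordinate, with a common point. For $w\in\mathbb R^d$, put $w(t)=(w_l1_{I^l}(t))_l$. If the process has characteristic exponent $\Upsilon$, these $d$ increments have log-characteristic function $\int\Upsilon(w(t))\,dt$.

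This linear transformation is injective on functions vanishing at zero. Indeed, $w(t)=w$ on a set of positive length, and otherwise $w(t)$ has fewer nonzero entries than $w$, so induction on that number applies. This proves the first assertion.

Apply the same injectivity to the derivative of $\Upsilon$ in the direction $(a,D)$. If the score of $Y^-$ vanishes, so does this derivative. By Fourier uniqueness, the derivative vanishes exactly when $(a,D)\in\mathcal N$, and then all cell scores vanish.

Suppose next that the second term of $\mathcal J_L^-$ vanishes. Take an interior $K$, $z\in H_k$ and $w\perp V_K$. Integration by parts gives
$$0=E_0[\langle Bz,\bar\psi_K\rangle e^{i\langle w,Y^-\rangle}]=i\Big\langle w,\sum_{c\subset K}\frac{|c|}{|K|}G_cBz\Big\rangle E_0e^{i\langle w,Y^-\rangle}.$$
The last factor is nonzero by infinite divisibility, so the sum lies in $V_K$. Adding the entries of each coordinate gives $Bz\in H_k$, and hence $Bz=0$. ∎

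### 5.3 The effect of synchronization

In this subsection the design is $\bar\Pi$. Let $\mathcal T_U$ be generated by the increments of $Z$ outside an interval $U$.

**Lemma 5.5.** *The following holds for almost every design. Let $\mathcal Y$ be generated by all but finitely many observed increments, together with some linear combinations of the remaining ones. If $F$ is an integrable function of the increments of $Z$ on a bounded interval, then*
$$E_0[F\mid\mathcal Y\vee\mathcal T_U]\to E_0[F\mid\mathcal Y]\quad\text{in }L^1\text{ as }U\uparrow\mathbb R.$$
*The same holds in $L^2$ for square integrable $F$, and in $L^1$ for Bochner integrable $F$.*

*Proof.* By approximation, assume that $F$ is real and $|F|\le1$. The reverse martingale $F_U=E_0[F\mid\mathcal Y\vee\mathcal T_U]$ has a limit $F_\infty$. We must show that $F_\infty$ is $\mathcal Y$-measurable.

Call a block a *barrier* if it contains a point of every $\bar\Pi^l$. Its vector $Y^+$ is a surjective linear image of the cell increments. Its density is a nondegenerate stable density, hence bounded, and it is bounded away from zero on compact sets by (A1).

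Fix $\eta>0$. For suitable constants $m$ and $c_0>0$, the following event has positive probability: $(s_0,s_m)$ is a barrier, its $Y^+$ lies in some cube with $P_0$-probability at least $1-\eta$, and on that cube the ratio of the uniform density to the density of $Y^+$ lies in $[c_0,c_0^{-1}]$. By ergodicity, such barriers occur arbitrarily far away on both sides.

Take one distant barrier on each side. Let $U$ be the interval between them, and let $U'$ be $U$ together with both barriers. Define $P^*$ by making the two vectors $Y^+$ uniform on their cubes. The density $dP^*/dP_0$ is $\mathcal T_U$-measurable, so
$$E^*[F\mid\mathcal Y\vee\mathcal T_U]=F_U.$$

Under $P^*$, all entries of the barrier vectors are independent. Group the entries adjacent to $U$ with the increments in $U$, and group the other entries with the increments outside $U'$. The two groups are independent. Each generator of $\mathcal Y$ depends on only one group, because no observation interval crosses a barrier. Also, $F$ depends only on the first group. Hence $F^*=E^*[F\mid\mathcal Y\vee\mathcal T_{U'}]$ has a $\mathcal Y$-measurable version bounded by one.

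Since $F^*=E^*[F_U\mid\mathcal Y\vee\mathcal T_{U'}]$, we have $E^*|F^*-F_{U'}|\le E^*|F_U-F_{U'}|$. Therefore
$$E_0|F^*-F_{U'}|\le4\eta+c_0^{-4}E_0|F_U-F_{U'}|.$$
Moving the barriers to infinity shows that $F_\infty$ is within $4\eta$ of $L^1(\mathcal Y)$. Now let $\eta\downarrow0$ along a sequence. ∎

**Proposition 5.6.** *For both signs, $L^{-1}E\mathcal J_L^\pm(u)\to\mathcal I_1(a,D)+\mathcal I_2(B)<\infty$. The limit vanishes exactly when $(a,D)\in\mathcal N$ and $B=0$.*

*Proof.* The two terms of $\mathcal J_L^\pm$ can be treated separately.

*Step 1: $B=0$.* Information adds over independent data and decreases under a statistic. Hence $E\mathcal J_L^+$ is subadditive and $E\mathcal J_L^-$ is superadditive. Both are finite by Lemmas 5.2 and 5.3. We show that their difference is $o(L)$.

Suppose $(s_0,s_m)$ is a barrier, and let $m_0$ be the first such $m$. Let $V\in\mathbb R^d$ consist of the entries of $Y^+_{0,m}$ adjacent to $s_0$, and let $f_m$ be its conditional density given the other entries. Put
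$$\bar f_m=E_0[f_m\mid Y^-_{0,m}],\qquad\delta_m=E_0\|f_m-\bar f_m\|_{L^1},$$
with $\delta_m=2$ for $m<m_0$.

Let $\mathcal Y$ be generated by the observed increments that do not cross $s_0$. As $L^1(\mathbb R^d)$-valued variables,
$$f_m=E_0[f_{m_0}\mid\mathcal Y\vee\mathcal T_{(s_{-m},s_m)}],\qquad\bar f_m=E_0[f_{m_0}\mid Y^-_{0,m}].$$
Both converge to $E_0[f_{m_0}\mid\mathcal Y]$. For the first this is Lemma 5.5. For the second it follows from martingale convergence and the independence of the two sides of $s_0$. Hence $E\delta_m\to0$. Define $V'$, $f'_m$, $\bar f'_m$ and $\delta'_m$ symmetrically at $s_L$.

Let $L>2m$, and let $F$ be a function of $(\xi_j)_{m\le j<L-m}$ with $|F|\le x$. Consider the orthogonal projection $\mathsf Q=E_0[\,\cdot\mid Y^+]-E_0[\,\cdot\mid Y^-]$. When both end blocks are barriers,
$$E_0|\mathsf QF|=\sup_{|\phi|\le1}E_0[(F-E_0[F\mid Y^-])\,\phi(V,Y^-,V')].$$
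Condition on the middle $\xi_j$ and on the entries of $Y^+_{0,m}$ and $Y^+_{L-m,L}$ other than $V,V'$. These determine $F$ and $Y^-$, and the conditional density of $(V,V')$ is $f_m\otimes f'_m$. Replacing it by the $Y^-$-measurable density $\bar f_m\otimes\bar f'_m$ makes the expectation zero. Thus
$$\|\mathsf QF\|_0^2\le2xE_0|\mathsf QF|\le4x^2(\delta_m+\delta'_m).\tag{5.9}$$
This bound is trivial if an end block is not a barrier.

Let $\zeta_j=E_0[\sum_{c\subset W_j}\ell_c\mid\xi_j]$, so that $\mathcal J_L^+-\mathcal J_L^-=\|\mathsf Q\sum_{j=0}^{L-1}\zeta_j\|_0^2$. The $\zeta_j$ are stationary and square integrable, and given the design they are independent and centered. Truncating them and taking fourth moments shows that the squares of $L^{-1/2}\sum_{m\le j<L-m}\zeta_j$ are uniformly integrable in $L$ and $m$.

Apply (5.9) to this sum truncated at $\pm x$. The omitted end terms have mean square $O(m/L)$. Letting $L$, then $m$, then $x$ tend to infinity proves that the two limits agree.

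They equal $\mathcal I_1$ because $(s_0,s_{L-1})\subset[0,L]\subset(s_{-1},s_L)$. Superadditivity gives $\mathcal I_1=\sup_LL^{-1}E\mathcal J_L^-$, so Lemma 5.4 identifies the null space.

*Step 2: $a=0$ and $D=0$.* Write $\mathcal J_L^\pm=\int_{s_0}^{s_L}g_L^\pm(t)\,dt$ by spreading each term uniformly over its $K$. Let
$$g(t)=\sum_k\int\|\langle Bz,\bar\Psi_k(t)\rangle\|_0^2\,\nu_k(dz).$$

Fix $K=K_k(t)$ and let the block increase to $\mathbb R$. Then $\sigma(\pi_KY^-)$ increases to $\mathcal Y_k(t)$. Conditioning $\bar\psi_K$ on $\pi_KY^+$ is the same as conditioning on $\mathcal Y_k(t)\vee\mathcal T_U$, where $U$ is the block. By martingale convergence and Lemma 5.5, both conditional expectations converge in $L^2$ to $E_0[\bar\psi_K\mid\mathcal Y_k(t)]$. This equals $\bar\Psi_k(t)$, since $E_0[\psi_c\mid Z_{c'}]=\psi_{c'}$ for intervals $c\subset c'$.

By stationarity, $g_L^\pm-g\to0$ in measure for the probability measures $L^{-1}P\otimes dt$ on $\{s_0<t<s_L\}$. Under these measures the laws of $g$ and $\omega$ do not depend on $L$, and $\omega^2$ is integrable by Lemma 5.2. Furthermore,
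$$g_L^\pm(t)\lesssim\sum_{K\ni t}|K|^{-1}\int_K\omega^2\,ds.$$
By Jensen's inequality these averages are uniformly integrable. Hence $L^{-1}E\mathcal J_L^\pm\to E\int_{s_0}^{s_1}g\,dt=\mathcal I_2(B)<\infty$. Positivity follows from $g\ge g_L^-$ and Lemma 5.4. ∎

### 5.4 Proof of Theorem 2.1

Proposition 5.6 proves the assertions about $\mathcal I_1$, $\mathcal I_2$ and $\Gamma$. Fix $v$ and $L$, put $h=h_n$, and cover $[0,n]$ by the blocks $(s_{iL},s_{(i+1)L})$. Set $\Gamma_L^\pm=L^{-1}E\mathcal J_L^\pm(u_v)$.

We use the following consequence of (A2). Suppose functions $F_n$ of the design in a block converge pointwise to $F$ and are dominated by a multiple of the sum of the $w_j$ in that block. Then $n^{-1}\sum_{\rm blocks}F_n\to L^{-1}EF$ almost surely. To see this, apply Birkhoff's theorem to $F$ and to $\sup_{n\ge n_0}|F_n-F|$.

We now argue conditionally on $\Pi$. Let $\Lambda_i$ and $\ell_i^+$ be the likelihood ratio at $\theta_0+\varphi_nv$ and the score in direction $u_v$ for the vector $Y^+$ of block $i$. Lemmas 5.1–5.3 give
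$$\sum_i\Big\|\sqrt{\Lambda_i}-1-\frac{\ell_i^+}{2\sqrt n}\Big\|_h^2\to0,\qquad\frac1n\sum_i\|\ell_i^+\|_h^2\to\Gamma_L^+,$$
together with Lindeberg's condition. Put $\Lambda^+=\prod_i\Lambda_i$ and $\Delta^+=n^{-1/2}\sum_i\ell_i^+$. The usual expansion for independent observations, as in the proof of [19, Theorem 7.2], yields
$$\log\Lambda^+=\Delta^+-\Gamma_L^+/2+o_p(1),\qquad\Delta^+\overset d\to N(0,\Gamma_L^+).\tag{5.10}$$
In particular, $\Lambda^+$ is uniformly integrable in $n$.

Let $\mathcal D_n$ denote the actual data. Its likelihood ratio is $\mathbb L_n(v)=E_h[\Lambda^+\mid\mathcal D_n]$. Define $v^\top\Delta_n=E_h[\Delta^+\mid\mathcal D_n]$. This is the normalized score of $\mathcal D_n$, so it does not depend on $L$.

The data contain $Y^-$ for all but $b_n+O(1)=o(n)$ blocks. The weights $w_j$ of the exceptional blocks sum to $o(n)$, by Birkhoff's theorem for $w_j1_{\{w_j>x\}}$. Approximating $\Delta^+$ by the scores of the available $Y^-$, we obtain from Lemma 5.3
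$$\limsup_n\|\Delta^+-v^\top\Delta_n\|_h^2\le\Gamma_L^+-\Gamma_L^-.\tag{5.11}$$
By Proposition 5.6, both $\Gamma_L^\pm$ tend to $v^\top\Gamma v$. Hence $\Delta_n\overset d\to N(0,\Gamma)$.

Put $\tilde\Lambda=x\wedge\exp(v^\top\Delta_n-v^\top\Gamma v/2)$. By (5.10), (5.11) and uniform integrability,
$$\lim_{x\to\infty}\limsup_{L\to\infty}\limsup_{n\to\infty}E_h|\Lambda^+-\tilde\Lambda|=0.$$
Since $\tilde\Lambda$ is a function of $\mathcal D_n$, we have $E_h|\mathbb L_n(v)-\tilde\Lambda|\le E_h|\Lambda^+-\tilde\Lambda|$. Together with the tightness of $\Delta_n$, this proves the expansion for almost every $\Pi$, and hence unconditionally. ∎

### 5.5 Proof of Theorem 2.2

**Lemma 5.7.** *For a fixed regular block,*
$$\liminf_{h\to0}\ \inf_{\theta\ne\theta_0}\frac{d_H^2(Y^-;\theta,\theta_0)}{|\theta-\theta_0|_h^2\wedge h}>0.$$

*Proof.* Suppose the ratio tends to zero along a sequence $(h,\theta)$, so that $d_H^2=o(h)$. We pass to subsequences freely. The drift $\mu$ is bounded, since otherwise $Y^-$ escapes to infinity. Taking weak limits and using Lemma 5.4 and (A4), we obtain $\gamma\to\gamma_0$ and $\mu\to0$. In particular, $|M^{\rm o}|\asymp|\rho-\rho_0|$.

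*Case 1: $|M^{\rm o}|=o(h^{1/\beta})$.* Use (5.1) with $\epsilon=|\theta-\theta_0|_h\to0$. Then $u\to u^*=(a,D_v,B_v)$ with $(a,v_\sigma,v_\rho)\ne0$, and $\lambda=\epsilon+|M^{\rm o}|h^{-1/\beta}\to0$. Lemmas 5.1, 5.3 and 5.4, with (A4), give
$$\liminf d_H^2/\epsilon^2\ge\mathcal J_L^-(u^*)/4>0,$$
a contradiction.

*Case 2: for some $k$, the restriction $M_k$ of $M^{\rm o}$ to $H_k$ satisfies $|M_k|\ge c_1h^{1/\beta}$.* Let $M_k/|M_k|\to N\ne0$. Choose an interior $k$-cell $K$ and $0\le\chi\in C_c^1(H_k^*)$ with $\int\chi\,d\nu_k>0$. Realize the two laws as
$$Y=\sum_cG_cZ_c,\qquad Y'=Y+\sum_cG_c(|c|\mu+MZ_c).$$
Then (5.6) also holds for $Y'$. Indeed, writing $\mathbf J=(J_c)_c$, the change in $\tilde\chi$ is at most $o(1)(1+|\mathbf J|)1_{\{|\mathbf J|>\eta\}}$ for some $\eta>0$, and this has mean $o(h)$ by (5.2).

For $w\perp V_K$, let $F(y)=\tilde\chi(h^{1/\beta}y)e^{i\langle w,y\rangle}$. We have
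$$|E_hF(Y)-E_hF(Y')|\le d_H\,(\|F(Y)\|_h+\|F(Y')\|_h)=o(h).$$
For $c\subset K$, the variable $\langle w,Y\rangle$ is independent of $J_c^{(k)}$. The variable $\langle w,Y'\rangle$ is the sum of $h^{-1/\beta}\langle w,G_cM_kJ_c^{(k)}\rangle$ and a term independent of $J_c^{(k)}$. This last term and $\langle w,Y\rangle$ have the same infinitely divisible limit law.

Insert (5.6), divide by the nonzero characteristic function of that limit, and take real parts. For each $c\subset K$ we obtain
$$h^{-1}E_h\big[\chi(J_c^{(k)})\{1-\cos(h^{-1/\beta}\langle w,G_cM_kJ_c^{(k)}\rangle)\}\big]\to0.$$
Integrate over a standard Gaussian $w\in V_K^\perp$. The lower bound on $|M_k|$ and (5.3) give
$$\int\chi(z)\{1-\exp(-c_1^2|\pi_KG_cNz|^2/2)\}\,\nu_k(dz)=0.$$
Since $G_c$ is injective, $Nz\in H_k$, and hence $Nz=0$, on a set of positive $\nu_k$-measure. Absolute continuity gives $N=0$, a contradiction. ∎

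*Proof of Theorem 2.2.* For large $L$, blocks are regular with positive probability. By Lemma 5.7 and ergodicity, a positive proportion of the available blocks satisfy its bound with common constants. Hellinger affinities multiply over these blocks and increase when data are discarded. Together with Lemma 5.2, this gives, for almost every $\Pi$ and all large $n$,
$$E_h\sqrt{\mathbb L_n(v)}\le e^{-c_2(|v|^2\wedge T_n)},\qquad E_h|\mathbb L_n(v)-\mathbb L_n(v')|\lesssim|v-v'|.\tag{5.12}$$
On $\varphi_n^{-1}(\Theta-\theta_0)$, the norm $|v|$ is bounded by a power of $n$. Since $T_n\ge n^\delta$, the first bound is at most $\exp(-c_3|v|^{\delta'})$ for $|v|\ge1$, with some $\delta'>0$.

Let $p=\dim\Theta$. Divide the part of this domain where $m\le|v|<m+1$ into $O(m^{p(p+6)})$ sets of diameter at most $m^{-p-5}$, and freeze $\mathbb L_n$ at one point of each set. Subadditivity of the square root and (5.12) give
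$$E_h\Big(\int_{m\le|v|<m+1}\mathbb L_n(v)\,dv\Big)^{1/2}\lesssim m^{p(p+6)}e^{-c_3m^{\delta'}}+m^{-5/2}.$$
Summing over $m\ge x$ shows that $\int_{|v|>x}(1+|v|)\mathbb L_n(v)\,dv\to0$ in probability as $n\to\infty$ and then $x\to\infty$.

On a fixed ball, Theorem 2.1 and the uniform integrability of each $\mathbb L_n(v)$ give
$$\int\big|\mathbb L_n(v)-e^{v^\top\Delta_n-v^\top\Gamma v/2}\big|\,dv=o_p(1).$$
Here we restrict to bounded $\Delta_n$ and use dominated convergence in $v$. The posterior mean of $v$ is therefore $\Gamma^{-1}\Delta_n+o_p(1)$.

By Le Cam's third lemma and (5.12), the normalized error converges to $N(0,\Gamma^{-1})$ under $\theta_0+\varphi_nv_n$ for every bounded sequence $v_n$. This proves regularity and attainment of the bound [19, Chapter 8]. ∎

### 5.6 Proofs of Propositions 3.1, 3.2 and 4.1

*Proof of Proposition 3.1.* Put $V_t=t^{-2/\beta}S_t$. Its Laplace transform converges to $\exp(-c_k\lambda^{\beta/2})$, and it is at most $\exp(-c'\lambda^{\beta/2})$ for $\lambda\ge1$ and $t\le1$. Hence $V_t$ converges in law and its negative moments of every order are bounded.

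The rescaled factor has the law of $\zeta=\sqrt{V_t}\,G+t^{1/\beta}V_tb$, with $G$ standard normal. This mixture representation shows that $p_{k,t}$ is positive and $C^1$, and that it converges pointwise together with its gradient. Scheffé's lemma gives the first convergence in (A1).

Moreover, $-\nabla\log p_{k,t}(\zeta)=E[V_t^{-1/2}G\mid\zeta]$, so
$$(1+|\zeta|)|\nabla\log p_{k,t}(\zeta)|\le E\big[V_t^{-1/2}|G|+|G|^2+|b||G|\sqrt{S_t}\ \big|\ \zeta\big].$$
The right side is bounded in $L^4$, and Vitali's theorem gives the second convergence. Finally, $\nu_k$ is the mixture of the laws $N(sb,s\,\mathrm{Id})$ over the Lévy measure of $S$. This gives the remaining conditions. ∎

*Proof of Proposition 3.2.* A renewal process with a spread-out interarrival law of finite mean can be coupled to agree eventually with its stationary version [2, Section VII.2]. The stationary version is therefore mixing, and so is an independent product of such processes. Renewal counts on bounded intervals have all moments. If $\zeta$ is an interarrival time, the mean of $\sum_{I\subset[0,2]}|I|^{-q}$ for that coordinate is at most $2E\zeta^{-q}/E\zeta$. ∎

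*Proof of Proposition 4.1.* Reveal both subordinators $S^1,S^2$ and all the values $J^{(1)}_{(i+1/2)h}$. Their law does not depend on $\sigma$. Conditionally on them, the data reduce to $\sigma J^{(2)}_{ih}+\eta_i$, $1\le i\le n$. The $\eta_i$ are independent centered Gaussian variables whose variances $v_i$ satisfy
$$v_i^{-1}=(S^1_{ih}-S^1_{(i-1/2)h})^{-1}+(S^1_{(i+1/2)h}-S^1_{ih})^{-1},\qquad Ev_i^{-1}\lesssim h^{-2/\beta_1}.$$

Let $\Omega$ be the conditional covariance of $(\sigma v_i^{-1/2}J^{(2)}_{ih})_i$. For any orthogonal projection $\mathsf P$, the conditional information satisfies
$$2\sigma^{-2}\operatorname{tr}\big[(\Omega(\mathrm{Id}+\Omega)^{-1})^2\big]\le2\sigma^{-2}\{\operatorname{rank}\mathsf P+\operatorname{tr}((\mathrm{Id}-\mathsf P)\Omega)\}.$$

Take a uniformly shifted grid of mesh $\tau$, and group the indices $i$ by the grid interval containing $S^2_{ih}$. The expected number of groups is at most
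$$1+nE[1\wedge(S^2_h/\tau)]\lesssim1+nh\tau^{-\beta_2/2}.$$
Let $\mathsf P$ project onto the vectors $(v_i^{-1/2}x_i)_i$ with $x$ constant on each group. Within a group, differences of $J^{(2)}$ have conditional variance at most $\tau$. Hence the trace term is at most $\sigma^2\tau\sum_iv_i^{-1}$.

The information is thus $O(1+nh\tau^{-\beta_2/2}+n\tau h^{-2/\beta_1})$. Take $\tau=h^{e_0+2/\beta_1}$, and note that $nh^{e_0}\ge T_n\to\infty$. ∎

## A Some supplementary results

*Proof of Lemma 5.1.* *Step 1: one cell.* Let $Q$ be the square root of the density of $Z_c$. Put $g_t(x)=x+t(|c|\mu+Mx)$, and define the unitary operator
$$U_tF=|\det(\mathrm{Id}+tM)|^{-1/2}F\circ g_t^{-1}$$
on $L^2(dx)$. Differentiation gives
$$U_sQ-Q=\frac\epsilon2\int_0^sU_t[\ell_c(u_t)Q]\,dt,\tag{A.1}$$
where $u_t$ represents $(\mathrm{Id}+tM)^{-1}(\mu,M)$ as in (5.1). The norm $|M|+\kappa|M^{\rm o}|$ is submultiplicative up to a constant, so $u_t=u+O(\epsilon)$. By (5.2), $\|U_tQ-Q\|_{L^2}=O(\epsilon)$ for $t\le1$.

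Pass to a subsequence along which $u$ converges, as does $B/|B|$ when $B\ne0$. By (5.4), $\ell_c(u)$ can be approximated in $L^2(P_h)$, with arbitrarily small limiting error, by a finite sum $e$ of terms
$$f(x)\qquad\text{and}\qquad|B|h^{-1/2}\chi(h^{1/\beta}x^{(k)})f((x^{(j)})_{j\ne k}).$$
Here the functions $f,\chi\in C_c^1$ are fixed, and $\chi$ vanishes near zero. For fixed $h$, terms of the first kind suffice. Note that $\epsilon\sup|e|=O(\lambda)$.

Composition with $g_t^{-1}$ changes a term of the first kind uniformly by $O(\epsilon)$. On the support of a term of the second kind, $g_t^{\pm1}$ moves $x^{(k)}$ by $O(\epsilon h^{-1/\beta})$ and the other coordinates by $O(\lambda)$. Such a term therefore changes by $O(\lambda h^{-1/2})$, and only on an event of probability $O(h)$. Consequently,
$$U_t(eQ)-eQ=(e\circ g_t^{-1})(U_tQ-Q)+(e\circ g_t^{-1}-e)Q=O_{L^2}(\lambda).$$
By unitarity and (A.1), $U_1Q-Q=\epsilon\ell_c(u)Q/2+o_{L^2}(\epsilon)$.

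*Step 2: the block.* Multiply over the finitely many independent cells. The square root of the likelihood ratio is $1+\varrho$, with $\varrho=\epsilon\ell/2+o_{L^2}(\epsilon)$. Again $\ell$ has arbitrarily good approximations $e$ with $\epsilon\sup|e|\to0$. Conditional expectation preserves this property, which proves the second assertion of the lemma.

*Step 3: the statistic.* The map
$$\mathcal R(\varrho)=E_h[(1+\varrho)^2\mid Y]^{1/2}-1-E_h[\varrho\mid Y]$$
is $2$-Lipschitz in $L^2$. If $|\varrho'|\le1/2$, then $0\le\mathcal R(\varrho')\le E_h[\varrho'^2\mid Y]$. Taking $\varrho'=\epsilon e/2$ gives
$$\|\mathcal R(\varrho)\|_h\le\epsilon\|\ell-e\|_h+o(\epsilon).$$
Since the approximation error is arbitrarily small, $\sqrt{\Lambda^Y}-1=E_h[\varrho\mid Y]+o_{L^2}(\epsilon)$. This proves the first assertion. ∎
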